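# On the number of Nash–Cournot equilibria in large markets with nonconvex cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider markets in which $n$ independently drawn firms choose among finitely many technologies with random fixed costs, and demand grows in proportion to $n$. Under smoothness and nondegeneracy assumptions, we prove that the number of exact pure equilibria near a competitive equilibrium converges in distribution. We identify the limit law and express its mean through two Jacobian matrices. For one commodity, linear prices and uniformly nonaffine concave costs, the mean is $e^\eta/(1+\eta)$, where $-\eta$ is the slope of the average best reply, and all equilibria can be listed in expected time $O(n\log n)$. For several commodities with a common downward sloping demand, and finite output menus whose jumps fill an open set, an equilibrium exists near the competitive one with probability tending to one if and only if the price Jacobian there is symmetric.

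**Keywords** Nonconvex Nash–Cournot model · Concave cost · Number of equilibria · Existence of solution · Large game · Poisson process

## 1 Introduction

The classical Cournot model with linear price and linear costs has exactly one equilibrium. Economies of scale destroy this simplicity. Muu, Nguyen and Quy [9] showed that, with piecewise linear concave costs, each choice of one linear piece per firm gives one candidate for equilibrium. They searched through these exponentially many candidates on random data; see [2,10] for later methods. With one commodity and linear decreasing prices, some candidate always succeeds [8,11]. With more general demand there may be no pure equilibrium [17]. There may also be a great many, which is a central difficulty in the empirical study of entry [1,3].

It is therefore natural to ask how many equilibria a typical large market has, and how likely it is to have any. For games with independent random payoff entries the answer is a Poisson law [4,14], but such games have no market structure. For large markets, convexification gives approximate equilibria [16,18], or equilibria in which a few firms randomize [12]. Menzel [7] proved a law of large numbers and a central limit theorem for large games with discrete actions.

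The closest result known to us is due to Nutz, San Martin and Tan [13]. They studied a stopping game which, at a fixed time, is a binary game with strategic complements and players of equal size. Near a mean field equilibrium of slope $\mu\ne1$, they found the limit $e^{-\mu}/|1-\mu|$ of the expected number of equilibria. For $\mu>1$ they gave upper and lower bounds on the probability that there is one.

In this paper we determine the whole limit distribution. We allow any fixed number of commodities, nonlinear firm-specific prices, firms of different sizes, and both jumps and smooth changes of output. No potential or monotonicity is required. Under the smoothness and nondegeneracy assumptions (A1)–(A3) below, the number of equilibria near a competitive equilibrium converges to a law described by a game on a Poisson process. Its mean is

$$\lambda=e^{-\operatorname{tr}J_1}\,\frac{|\det(I-J_0)|}{|\det(I-J_0-J_1)|},\tag{1.1}$$

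where $J_0$ and $J_1$ are the parts of the Jacobian of the average best reply that come from smooth changes and from jumps. We deduce a necessary and sufficient condition for existence with probability tending to one. In the setting of [13], the bounds are replaced by an exact formula.

Our starting point is a feature of the decomposition in [9]: a candidate does not depend on the fixed costs, which only decide whether it passes the equilibrium test. With independent fixed costs, the probability of passing is a product. We treat this product as a likelihood ratio in the manner of Le Cam (see [19]), and recover the law of the count by size biasing.

Section 2 describes the model. The limit theorem is proved in Sect. 3 and applied to existence in Sect. 4. Section 5 returns to the model of [9], and the last section computes two limit laws explicitly.

## 2 The model with random nonconvex costs

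There are $n$ firms and $d$ commodities. Firm $i$ has a type $t_i$ and a nonempty set $\mathcal A(t_i)\subset\{1,\dots,K\}$ of technologies, which we call *modes*. It chooses a mode $a$ and an output $x_i\in X_a(t_i)$. All sets $X_a(t)$ lie in a fixed ball of $\mathbb R^d$. Put

$$\sigma:=\frac1n\sum_{j=1}^n x_j,\qquad s_i:=\sigma-\frac{x_i}{n}.$$

The profit of firm $i$ in mode $a$ is

$$f_a(t_i,x_i,s_i,1/n)+\varepsilon_{ia}.\tag{2.1}$$

The pairs $(t_i,\varepsilon_i)$ are independent and identically distributed, with a law not depending on $n$, and all data are measurable in the type. The firms know the realized data. An *equilibrium* always means an exact, global, pure Nash equilibrium.

The Cournot model is the case

$$f_a(t,x,s,\tau)=\langle x,p(t,s+\tau x)\rangle-h_a(t,x).\tag{2.2}$$

Here $-\varepsilon_{ia}$ is a fixed cost, and the cost function of the firm is the lower envelope of the functions $h_a(t_i,\cdot)-\varepsilon_{ia}$.

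Fix $\sigma^*\in\mathbb R^d$. We assume that the following conditions hold for some $\delta_0>0$, with bounds uniform in $t$ and $a$.

**(A1)** For $|s-\sigma^*|\le\delta_0$ and $0\le\tau\le\delta_0$, the function $f_a(t,\cdot,s,\tau)$ has a unique maximizer $\xi_a(t,s,\tau)$ on $X_a(t)$, with value $V_a(t,s,\tau)$. Both are of class $C^3$ in $(s,\tau)$, with bounded derivatives of orders $0$ to $3$.

**(A2)** Let $V=(V_a)_{a\in\mathcal A(t)}$. For $|y-V(t,\sigma^*,0)|\le\delta_0$ and conditionally on $t$, the maximizer of $a\mapsto y_a+\varepsilon_a$ is almost surely unique. The probability $\Pi_a(t,y)$ that it equals $a$ is bounded away from zero and is of class $C^3$ in $y$, with bounded derivatives.

Condition (A1) holds if every mode has a fixed output and $f$ is smooth with bounded derivatives. It also allows modes with smooth strongly convex costs and interior optima, hence U-shaped average costs. Condition (A2) holds, for instance, for independent standard Gaussian or Gumbel shocks.

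Let $\pi_a(t,s):=\Pi_a(t,V(t,s,0))$. The average best reply of negligible firms is

$$m(s):=\mathbb E\sum_a\pi_a(t,s)\,\xi_a(t,s,0).$$

We suppose that $\sigma^*$ is a *competitive equilibrium*, that is, $m(\sigma^*)=\sigma^*$. When the arguments $(s,\tau)$ are omitted, they equal $(\sigma^*,0)$. The Jacobian of $m$ at $\sigma^*$ is $J=J_0+J_1$, where

$$J_0:=\mathbb E\sum_a\pi_a\,D_s\xi_a,\qquad J_1:=\mathbb E\sum_a\xi_a(\nabla_s\pi_a)^T.\tag{2.3}$$

**(A3)** The matrix $I-J$ is invertible. So is $I-M$ for every $M$ in the closed convex hull of the matrices $D_s\xi_a(t)$.

The second requirement is automatic when outputs are fixed within modes. Both are automatic for a common downward sloping demand (Sect. 4).

For distinct modes $a,b$ define

$$\rho_{ab}(t):=-\frac{\partial\Pi_a}{\partial y_b}(t,V(t))\ge0,\qquad v_{ab}:=\xi_b-\xi_a,\qquad w_{ab}:=\nabla_sV_b-\nabla_sV_a.$$

Thus $\rho_{ab}$ is the density of firms indifferent between the two modes, $v_{ab}$ is their jump in output, and $w_{ab}$ measures how the rivals affect the gain from switching. These data are collected in the finite, compactly supported measure

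$$\nu:=\mathbb E\sum_{a\ne b}\rho_{ab}\,\delta_{(v_{ab},w_{ab})},$$

whose total mass is denoted by $|\nu|$.

The vector $\Pi(t,\cdot)$ is the gradient of $y\mapsto\mathbb E[\max_a(y_a+\varepsilon_a)-\max_a\varepsilon_a\mid t]$, so $\rho_{ab}=\rho_{ba}$. It is unchanged when a constant is added to all the $y_a$. Hence $\partial\Pi_a/\partial y_a=\sum_{b\ne a}\rho_{ab}$ and $\nabla_s\pi_a=-\sum_{b\ne a}\rho_{ab}w_{ab}$. Pairing $(a,b)$ with $(b,a)$, we obtain

$$J_1=\frac12\int vw^T\,d\nu,\qquad J_1D=\int v\,\langle w,D\rangle^+\,d\nu\quad(D\in\mathbb R^d).\tag{2.4}$$

## 3 The number of equilibria

Without randomness, the number of equilibria can be exponential.

*Example 3.1* Let $n$ be even. Each firm produces either nothing, or one unit at cost $1/2$, and the price is $1-\sigma$. Every set of $n/2$ active firms gives an equilibrium.

Let $\Omega:=\{\sigma:|\sigma-\sigma^*|\le\delta\}$, and let $N_n$ be the number of equilibria with $\sigma\in\Omega$. We shall also use a tolerance $\kappa\ge0$. Unless stated otherwise, the positive constants $C,c$ and those in $O(\cdot)$ depend only on the model. The radius $\delta$ is fixed and sufficiently small in terms of these constants, and $n$ is sufficiently large in terms of $\delta$ and $\kappa$.

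We first define the limit object. Let $\Xi_\kappa=\{(g_k,v_k,w_k)\}$ be a Poisson process on $(-\kappa,\infty)\times\mathbb R^{2d}$ with intensity $dg\otimes\nu$. A point represents a nearly indifferent firm, which would lose $g_k/n$ by switching. For a finite set $T$ of points put

$$D_T:=(I-J_0)^{-1}\sum_{k\in T}v_k,\qquad A_k(T):=\langle w_k,\;D_T-v_k\mathbf 1_{k\in T}\rangle-g_k.\tag{3.1}$$

We call $T$ *$\kappa$-stable* if

$$A_k(T)\ge-\kappa\quad(k\in T),\qquad A_k(T)\le\kappa\quad(k\notin T),$$

and *stable* if it is $0$-stable. Let $Y_\kappa$ and $Z_\kappa$ be the numbers of $\kappa$-stable and of stable subsets of $\Xi_\kappa$. The empty set is $\kappa$-stable, so $Y_\kappa\ge1$. We write $Z:=Z_0=Y_0$.

We now construct the candidates. The map $x\mapsto\xi_a(t,\sigma-x/n,1/n)$ is a contraction of the output ball. Its fixed point $\zeta_a(t,\sigma)$ satisfies

$$\zeta_a(t,\sigma)=\xi_a(t,\sigma,0)+O(1/n),\qquad D_\sigma\zeta_a(t,\sigma)=D_s\xi_a(t)+O(|\sigma-\sigma^*|+1/n).\tag{3.2}$$

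For a mode profile $\mathbf a=(a_1,\dots,a_n)$ let

$$F_{\mathbf a}(\sigma):=\sigma-\frac1n\sum_i\zeta_{a_i}(t_i,\sigma),\qquad M_{\mathbf a}:=\frac1n\sum_iD_s\xi_{a_i}(t_i).$$

**Lemma 3.1** *The map $F_{\mathbf a}$ has at most one zero $\sigma(\mathbf a)$ in $\Omega$. If $|z-\sigma^*|\le\delta/2$ and $|F_{\mathbf a}(z)|\le c\delta$, then this zero exists and $|\sigma(\mathbf a)-z|\le C|F_{\mathbf a}(z)|$.*

*Proof* By (A3) and compactness, $(I-M_{\mathbf a})^{-1}$ is uniformly bounded. By (3.2), the derivative of $\Theta(\sigma):=\sigma-(I-M_{\mathbf a})^{-1}F_{\mathbf a}(\sigma)$ on $\Omega$ has norm $O(\delta+1/n)$, hence at most $1/2$. This gives uniqueness. Under the hypotheses on $z$, the ball with centre $z$ and radius $2|\Theta(z)-z|$ lies in $\Omega$ and is mapped into itself by $\Theta$. It therefore contains a fixed point. □

When $\sigma(\mathbf a)$ exists, the candidate has outputs $x_i=\zeta_{a_i}(t_i,\sigma(\mathbf a))$, and $s_i=\sigma(\mathbf a)-x_i/n$. Its *gaps* are

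$$G_{ib}:=n\big[V_{a_i}(t_i,s_i,1/n)+\varepsilon_{ia_i}-V_b(t_i,s_i,1/n)-\varepsilon_{ib}\big]\qquad(b\ne a_i).$$

We say that $\mathbf a$ is a *$\kappa$-equilibrium* if $\sigma(\mathbf a)$ exists and all gaps are at least $-\kappa$. Let $N_n^\kappa$ be the number of such profiles. By (A1), $N_n^0=N_n$.

The candidate depends on the types but not on the shocks. Given the types, firm $i$ therefore passes its test with probability $q_{a_i}(t_i,s_i,1/n)$, independently of the other firms, where

$$q_a(t,s,\tau):=\Pi_a\big(t,V(t,s,\tau)+\kappa\tau e_a\big)$$

and $e_a$ is a unit vector.

Let $Q_z$ be the law under which the pairs $(t_i,a_i)$, $i\ge1$, are independent, $t_i$ has its original law, and $a_i$ has conditional law $\pi(t_i,z)$. Write $Q:=Q_{\sigma^*}$ and

$$L_n:=\prod_{i=1}^n\frac{q_{a_i}(t_i,s_i,1/n)}{\pi_{a_i}(t_i,\sigma^*)},$$

with $L_n:=0$ if $\sigma(\mathbf a)$ does not exist. Let $\Pr^{\mathbf a}$ and $\mathbb E^{\mathbf a}$ refer to the law of the shocks, given the types and given that $\mathbf a$ is a $\kappa$-equilibrium. Under this law the firms remain independent. Summing over $\mathbf a$ gives, for every bounded function $H$ of the market data,

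$$\mathbb E[N_n^\kappa H]=\mathbb E_Q\big[L_n\,\mathbb E^{\mathbf a}H\big].\tag{3.3}$$

We study the two factors on the right in turn.

**Lemma 3.2** *The variables $L_n$ are uniformly integrable under $Q$, and $\mathbb E_QL_n\to\lambda e^{\kappa|\nu|}$, where $\lambda$ is given by (1.1).*

*Proof* In this proof the constants may depend on $\kappa$. Put

$$\ell_i(z):=\nabla_s\log\pi_{a_i}(t_i,z),\qquad U_n(z):=n^{-1/2}\sum_i\ell_i(z),\qquad W_n:=\sqrt n\,(\sigma(\mathbf a)-\sigma^*).$$

Under $Q_z$ the $\ell_i(z)$ are independent, bounded and centred. Hence each exponential moment of $|U_n(z)|$ is bounded uniformly in $n$ and $z$.

*Uniform integrability.* Partition $\Omega$ by a cubic grid of mesh $n^{-1/2}$ and choose a point $z$ in each cell. Let $E_z$ be the event that $\sigma(\mathbf a)$ lies in that cell. On $E_z$, Taylor's formula gives

$$\log q_{a_i}(t_i,s_i,1/n)-\log\pi_{a_i}(t_i,z)=\langle\ell_i(z),\sigma(\mathbf a)-z\rangle+O(1/n).$$

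Changing the measure and using the Cauchy–Schwarz inequality, we get

$$\mathbb E_Q[L_n;E_z]\le C\,\mathbb E_{Q_z}[e^{C|U_n(z)|};E_z]\le C\,Q_z(E_z)^{1/2}.$$

On $E_z$ the average $n^{-1}\sum_i\xi_{a_i}(t_i,z,0)$ is within $Cn^{-1/2}$ of $z$. Its mean under $Q_z$ is $m(z)$, and $|z-m(z)|\ge c|z-\sigma^*|$ by (A3). Hoeffding's inequality thus gives $Q_z(E_z)\le Ce^{-cn|z-\sigma^*|^2}$. Summing over the cells yields

$$\mathbb E_Q[L_n;\,|W_n|>r]\le Ce^{-cr^2}.$$

On $\{|W_n|\le r\}$, expansion at $\sigma^*$ gives $L_n\le\exp\{r|U_n(\sigma^*)|+C(1+r^2)\}$, which is bounded in $L^2(Q)$. These two estimates prove uniform integrability.

*The limit.* Write $\ell_i=\ell_i(\sigma^*)$, $U_n=U_n(\sigma^*)$ and $\xi_i=\xi_{a_i}(t_i)$. Under $Q$ the vector $\xi_i$ has mean $\sigma^*$, and $M_{\mathbf a}\to J_0$. By Lemma 3.1 and (3.2), $\sigma(\mathbf a)$ exists with probability tending to one, and

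$$W_n=(I-J_0)^{-1}n^{-1/2}\sum_i(\xi_i-\sigma^*)+o_Q(1).$$

So $(U_n,W_n)$ converges in law to a centred Gaussian pair $(U,W)$. We have $\mathbb EUU^T=\Lambda:=\mathbb E_Q\ell_1\ell_1^T$. Since $\mathbb E_Q\xi_1\ell_1^T=J_1$, we also have $\mathbb EWU^T=R:=(I-J_0)^{-1}J_1$.

Let $H_i$ be the Hessian in $s$, and $\dot\ell_i$ the derivative in $\tau$, of $\log q_{a_i}(t_i,\cdot,\cdot)$ at $(\sigma^*,0)$. For bounded $W_n$ we have $s_i-\sigma^*=n^{-1/2}W_n-\xi_i/n+O(n^{-3/2})$. Therefore

$$\log L_n=\langle U_n,W_n\rangle+\frac1n\sum_i\Big(\tfrac12W_n^TH_iW_n-\langle\ell_i,\xi_i\rangle+\dot\ell_i\Big)+o_Q(1).$$

Differentiating $\sum_a\Pi_a=1$ shows that $\mathbb E_QH_1=-\Lambda$ and $\mathbb E_Q\dot\ell_1=\kappa\,\mathbb E\sum_a\partial\Pi_a/\partial y_a=\kappa|\nu|$. Thus $L_n$ converges in law to $e^{\kappa|\nu|-\operatorname{tr}J_1}L$, where

$$L:=\exp\{\langle U,W\rangle-\tfrac12W^T\Lambda W\}.$$

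It remains to compute $\mathbb EL$. The matrix $I-R=(I-J_0)^{-1}(I-J)$ is invertible. Suppose first that $W$ has a density $\varphi$. For fixed $z$, weighting by $\exp\{\langle U,z\rangle-\frac12z^T\Lambda z\}$ translates $W$ by $Rz$. Evaluating the weighted density of $W$ at $z$ gives $\mathbb E[L\mid W=z]\,\varphi(z)=\varphi(z-Rz)$. Consequently, for continuous $\chi$ with compact support,

$$\mathbb E[L\chi(W)]=|\det(I-R)|^{-1}\,\mathbb E\chi\big((I-R)^{-1}W\big).$$

If $W$ is degenerate, add a small independent Gaussian vector to it and pass to the limit. The left side is dominated by a multiple of $e^{r|U|}$, where $r$ bounds the support of $\chi$, so the identity persists. Letting $\chi$ increase to $1$, we obtain $\mathbb EL=|\det(I-J_0)|/|\det(I-J)|$. □

For the second factor in (3.3), write $v_{ib},w_{ib},\rho_{ib}$ for $v_{a_ib}(t_i),w_{a_ib}(t_i),\rho_{a_ib}(t_i)$. By the strong law of large numbers and Lemma 3.1, $Q$-almost every sequence $(t_i,a_i)_{i\ge1}$ satisfies

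$$\sigma(\mathbf a)\to\sigma^*,\qquad M_{\mathbf a}\to J_0,\qquad\frac1n\sum_{i\le n}\sum_{b\ne a_i}\frac{\rho_{ib}}{\pi_{a_i}(t_i)}\,\delta_{(v_{ib},w_{ib})}\to\nu\ \text{ weakly}.\tag{3.4}$$

We fix such a sequence for the next two lemmas. With $y=V(t_i,s_i,1/n)+\kappa e_{a_i}/n$ we have

$$\Pr\nolimits^{\mathbf a}(G_{ib}>g)=\frac{\Pi_{a_i}(t_i,\,y+(g+\kappa)e_b/n)}{\Pi_{a_i}(t_i,y)}\qquad(-\kappa\le g\le\delta_0n/2).$$

In this range $G_{ib}$ has density at most $C/n$, and

$$\Pr\nolimits^{\mathbf a}(G_{ib}\le g)=\frac{g+\kappa}{n}\Big[\frac{\rho_{ib}}{\pi_{a_i}(t_i)}+O\Big(|\sigma(\mathbf a)-\sigma^*|+\frac{1+\kappa+|g|}{n}\Big)\Big].\tag{3.5}$$

For $b\ne b'$, inclusion–exclusion leads to a mixed second difference of $\Pi_{a_i}$, whence

$$\Pr\nolimits^{\mathbf a}(G_{ib}\le g,\ G_{ib'}\le g)\le C(g+\kappa)^2/n^2.\tag{3.6}$$

Consider another profile $\mathbf a'$ whose candidate $x'$ exists. Put

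$$D:=n(\sigma(\mathbf a')-\sigma(\mathbf a)),\qquad T:=\{i:a_i'\ne a_i\},\qquad\omega:=|\sigma(\mathbf a)-\sigma^*|+\frac{|D|+1}{n}.$$

Subtracting the equations of the two candidates and using (3.2), we get

$$(I-M_{\mathbf a})D=\sum_{i\in T}v_{ia_i'}+O\big(\omega(|D|+|T|)\big).\tag{3.7}$$

Let $A_{ib}$ be $n$ times the advantage of mode $b$ over mode $a_i$ when firm $i$ faces the outputs $x_j'$, $j\ne i$. Then $A_{ia_i}=0$, and for $b\ne a_i$,

$$A_{ib}=\langle w_{ib},\,D-(x_i'-x_i)\rangle-G_{ib}+O\big(\omega(|D|+1)\big).\tag{3.8}$$

The profile $\mathbf a'$ is a $\kappa$-equilibrium exactly when $A_{ia_i'}\ge A_{ib}-\kappa$ for all $i$ and all $b\in\mathcal A(t_i)$.

**Lemma 3.3** *Let $r_0\ge(1+\kappa)/\delta$. For large $n$, the $\Pr^{\mathbf a}$-probability that some $\kappa$-equilibrium has $|D|\ge r_0$ is at most $C\delta^{-d-2}/r_0$. The same bound holds for the probability that $\Xi_\kappa$ has a $\kappa$-stable set with $|D_T|\ge r_0$.*

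*Proof* Fix a $\delta$-net of the shell $\{1\le|z|\le2\}$ with at most $C\delta^{-d}$ points. Since $|D|\le2\delta n$, it suffices to exclude $|D-\bar D|\le\delta r$ for every $r=2^jr_0\le2\delta n$, $j\ge0$, and every $\bar D=rz$ with $z$ in the net.

For such $D$ we have $\omega=O(\delta)$ and $1+\kappa\le\delta r$. By (3.8) there is a constant $C_1$ such that

$$G_{ib}<\langle w_{ib},\bar D\rangle-C_1\delta r\ \Rightarrow\ A_{ib}>\kappa,\qquad G_{ib}>\langle w_{ib},\bar D\rangle+C_1\delta r\ \Rightarrow\ A_{ib}<-\kappa.$$

Choose $C_2$ so that $\langle w_{ib},\bar D\rangle+C_1\delta r\le C_2r$ always holds. Call a firm *exposed* if one of its gaps is at most $C_2r$. Call it *doubtful* if two of its gaps are at most $C_2r$, or if $|G_{ib}-\langle w_{ib},\bar D\rangle|\le C_1\delta r$ for some $b$.

In a $\kappa$-equilibrium with $|D-\bar D|\le\delta r$, only exposed firms switch. A firm that is not doubtful switches to $b$ if and only if $G_{ib}<\langle w_{ib},\bar D\rangle$.

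By the density bound and (3.6), the expected numbers of exposed and of doubtful firms are $O(r)$ and $O(\delta r+r^2/n)=O(\delta r)$, respectively. By (3.4), (3.5) and (2.4), the vector

$$S:=\sum_i\sum_{b\ne a_i}v_{ib}\,\mathbf 1\{G_{ib}<\langle w_{ib},\bar D\rangle\}$$

has mean $J_1\bar D+O(\delta r)$ for large $n$. This is uniform in $r$, because (2.4) is homogeneous in $D$ and the net is finite.

The two counts and $S$ are sums over firms of independent bounded terms, each nonzero with probability $O(r/n)$. By Chebyshev's inequality, all three lie within $\delta r$ of their means except with probability $C/(\delta^2r)$. Outside this exceptional event, a $\kappa$-equilibrium as above would have $|T|=O(r)$, and (3.7) would give

$$(I-J_0)\bar D=J_1\bar D+O(\delta r).$$

For small $\delta$ this contradicts $|(I-J)\bar D|\ge cr$. Summing over the net and over $j$ proves the first assertion.

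For $\Xi_\kappa$, each point plays the role of a firm with a single gap, and (3.1) replaces (3.7) and (3.8). The three sums are now Poisson sums, and the same estimates for their means and variances hold for every $r\ge r_0$. The same argument applies. □

**Lemma 3.4** *The variable $Y_\kappa$ is almost surely finite. Under $\Pr^{\mathbf a}$, the pair $(N_n^\kappa,N_n)$ converges in law to $(Y_\kappa,Z_\kappa)$.*

*Proof* Choose $r_0\ge(1+\kappa)/\delta$ such that, almost surely, no finite $T\subset\Xi_\kappa$ has $|D_T|=r_0$. This excludes only countably many values. Put $g_0:=C(r_0+1)+\kappa$ with $C$ large.

If $|D|\le r_0$ and $G_{ib}>g_0$, then $A_{ib}<-\kappa$ by (3.8). Such a mode cannot be chosen. It also imposes no constraint, since it is worse than $a_i$. The same holds for points of $\Xi_\kappa$ with $g_k>g_0$. Only finitely many points have $g_k\le g_0$, so Lemma 3.3, with $r_0\to\infty$, shows that $Y_\kappa<\infty$ almost surely.

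Consider the points $(G_{ib},v_{ib},w_{ib})$ with $G_{ib}\le g_0$. The firms contribute independently, each with probability $O(1/n)$ for fixed $g_0$. By (3.6), the probability that some firm contributes two points tends to zero. By (3.4) and (3.5), the mean measure converges to $dg\otimes\nu$. The Poisson limit theorem for independent rare events [6, Chap. 16] shows that these points converge in law to the part of $\Xi_\kappa$ with $g\le g_0$. By Skorokhod's representation we may assume almost sure convergence.

Each subset $T$ of these finitely many points now defines a profile $\mathbf a'$, with $F_{\mathbf a'}(\sigma(\mathbf a))=O(|T|/n)$. Its candidate exists by Lemma 3.1, and $D=O(|T|)$. By (3.7) and (3.8), $D\to D_T$ and the advantages converge to the numbers $A_k(T)$.

Given the marks $(v_k,w_k)$, the $g_k$ have continuous distributions. So, almost surely, no $A_k(T)$ equals $0$ or $\pm\kappa$, and each of the finitely many tests eventually has the same outcome as its limit. This proves convergence of the counts restricted to $|D|\le r_0$. Lemma 3.3 removes the restriction. □

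We can now prove the main result.

**Theorem 3.1** *Let $\sigma^*$ be a competitive equilibrium satisfying (A1)–(A3), and let $\lambda$ be given by (1.1). For every sufficiently small $\delta>0$, the following statements hold as $n\to\infty$.*

(i) *$\mathbb EN_n\to\lambda$.*

(ii) *$N_n$ converges in law to a random variable $N$ with mean $\lambda$, where*

$$\Pr(N=k)=\frac{\lambda}{k}\Pr(Z=k)\qquad(k\ge1).\tag{3.9}$$

*In particular, the probability that an equilibrium exists in $\Omega$ tends to $\lambda\,\mathbb E[1/Z]>0$.*

(iii) *The number of firms whose mode is not the same in all equilibria in $\Omega$ is bounded in probability.*

*Proof* Statement (i) follows from Lemma 3.2 and (3.3), with $\kappa=0$ and $H=1$.

Next take $H=\mathbf 1\{N_n=k\}/N_n^\kappa$, with $H=0$ when $N_n^\kappa=0$. By Lemma 3.4, $\mathbb E^{\mathbf a}H$ converges $Q$-almost surely to a constant. Lemma 3.2 and (3.3) then give, for all $k\ge0$ and $\kappa\ge0$,

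$$\Pr(N_n=k,\ N_n^\kappa\ge1)\to\lambda e^{\kappa|\nu|}\,\mathbb E\frac{\mathbf 1\{Z_\kappa=k\}}{Y_\kappa}.\tag{3.10}$$

For $\kappa=0$ and $k\ge1$, the limit is the right side of (3.9). The sequence $N_n$ is tight by (i), so it converges in law. Since $1\le Z<\infty$, we have $\mathbb EN=\lambda$. This proves (ii).

For (iii), take $\kappa=0$ and let $H$ indicate that more than $j$ firms vary their mode. Then $H\le N_nH$. Outside the exceptional event of Lemma 3.3, each of these firms has a gap at most $g_0$. By Markov's inequality, $\limsup_n\mathbb E^{\mathbf a}H\le C\delta^{-d-2}/r_0+Cg_0/j$. Apply (3.3) and Lemma 3.2, then let $j\to\infty$ and $r_0\to\infty$. □

*Remark 3.1* The law of $N$ depends on $\nu$, hence on the sizes of the marginal firms. Its mean depends only on $J_0$ and $J_1$. When $J_0=0$, the number $1/\lambda$ is the modulus of the Carleman determinant $\det(I-J)e^{\operatorname{tr}J}$, familiar from Gaussian changes of variables [15].

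*Remark 3.2* No stability of $\sigma^*$ is assumed, so unstable competitive equilibria are also approached with positive limiting probability. The theorem treats one competitive equilibrium at a time. It does not give the joint law of the counts near several of them.

## 4 Existence of solution

We now ask when the existence probability tends to one. The first step is a standard convexification, as in [16]. It uses the Shapley–Folkman lemma [18]: a point of $\sum_i\operatorname{conv}S_i\subset\mathbb R^d$ is a sum of points $z_i\in\operatorname{conv}S_i$, all but at most $d$ of which belong to $S_i$.

**Lemma 4.1** *Under (A1)–(A3), there is $\kappa\ge0$ such that $\Pr(N_n^\kappa\ge1)\to1$.*

*Proof* For $\sigma\in\Omega$ define

$$\Gamma_n(\sigma):=\frac1n\sum_i\operatorname{conv}\{\xi_a(t_i,\sigma,0):a\text{ maximizes }V_a(t_i,\sigma,0)+\varepsilon_{ia}\}.$$

This mapping is upper semicontinuous, with nonempty compact convex values.

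Take a finite $\gamma$-net of $\Omega$, with $\gamma$ small. At each net point $z$, almost surely $\Gamma_n(z)$ is a single point converging to $m(z)$. By (A2), the fraction of firms whose two best values at $z$ differ by at most $C\gamma$ converges to a number that is $O(\gamma)$. All other firms keep their best mode within distance $\gamma$ of $z$. Since $\gamma$ is arbitrary, $\Gamma_n$ converges to $m$ uniformly on $\Omega$, almost surely.

For large $n$, the mapping $\sigma\mapsto\sigma+(I-J)^{-1}(\Gamma_n(\sigma)-\sigma)$ therefore takes values within $C\delta^2$ of $\sigma^*$. By Kakutani's theorem there is $z\in\Gamma_n(z)$ with $|z-\sigma^*|\le\delta/2$.

The Shapley–Folkman lemma and (3.2) give a profile $\mathbf a$ of modes optimal at $(z,0)$ with $F_{\mathbf a}(z)=O(1/n)$. By Lemma 3.1 its candidate exists and $s_i-z=O(1/n)$. All its gaps are then at least $-C$. □

**Proposition 4.1** *Under (A1)–(A3), $\Pr(N_n\ge1)\to1$ if and only if, for every $\kappa\ge0$, the process $\Xi_\kappa$ almost surely has a stable set.*

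*Proof* Use (3.10) with $k=0$. If $\Pr(Z_\kappa=0)>0$ for some $\kappa$, the limit is positive because $Y_\kappa<\infty$. Otherwise the limit is zero for every $\kappa$, and Lemma 4.1 gives $\Pr(N_n=0)\to0$. □

For Cournot markets this criterion becomes a condition on demand.

**Theorem 4.1** *Consider the model (2.2) with a common $C^1$ price function $p$, and a competitive equilibrium $\sigma^*$ satisfying (A1) and (A2). Suppose that $B:=-Dp(\sigma^*)$ satisfies $v^TBv>0$ for all $v\ne0$. Then (A3) holds, and:*

(i) *If $B$ is symmetric, then $\Pr(N_n\ge1)\to1$.*

(ii) *Suppose that every mode has a fixed output, and that the support of the $v$-marginal of $\nu$ has nonempty interior. If $B$ is not symmetric, then $\Pr(N_n\ge1)$ tends to a limit strictly between $0$ and $1$.*

*Proof* The map $p$ is a local diffeomorphism. As a function of the price, $V_a(t,\cdot,0)$ is convex with gradient $\xi_a$. It follows that

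$$w_{ab}=-B^Tv_{ab},\qquad D_s\xi_a=-S_aB,$$

with $S_a$ symmetric and positive semidefinite. By (2.4), the matrix $J$, like every matrix $M$ in (A3), has the form $-SB$ with $S$ symmetric and positive semidefinite. Now $I+SB=(B^{-1}+S)B$, and both factors have positive definite quadratic forms. Hence (A3) holds.

Write $J_0=-S_0B$, $\hat B:=(B^{-1}+S_0)^{-1}$ and $v_T:=\sum_{k\in T}v_k$. Then (3.1) becomes

$$A_k(T)=-g_k-v_k^T\hat Bv_T+\mathbf 1_{k\in T}\,v_k^TBv_k.\tag{4.1}$$

(i) Here $\hat B$ is symmetric and $0\prec\hat B\preceq B$. On finite subsets of $\Xi_\kappa$ define

$$\Psi(T):=\sum_{k\in T}\big(g_k-\tfrac12v_k^T\hat Bv_k\big)+\tfrac12v_T^T\hat Bv_T.$$

Since $\Psi(T)\ge\sum_{k\in T}(g_k-C)$, only finitely many sets satisfy $\Psi(T)\le\Psi(\emptyset)$. So a minimizer $T$ exists.

Adding a point $k$ to $T$ changes $\Psi$ by $-A_k(T)$, hence $A_k(T)\le0$ for $k\notin T$. Removing a point $k$ changes $\Psi$ by $A_k(T)-v_k^T(B-\hat B)v_k$, hence $A_k(T)\ge0$ for $k\in T$. Thus $T$ is stable, and Proposition 4.1 applies.

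(ii) Now $\hat B=B$. For three vectors $v_1,v_2,v_3$ put $b_{kl}:=v_k^TBv_l$. We claim that the polynomial

$$\Delta:=b_{12}b_{23}b_{31}-b_{13}b_{21}b_{32}$$

is not identically zero. Choose $v_1$ with $Bv_1\ne B^Tv_1$. These two vectors have the same positive inner product with $v_1$, so they are linearly independent. We can therefore choose $v_2$ with $b_{12}=0\ne b_{21}$, and then $v_3$ with $b_{13}b_{32}\ne0$. This proves the claim.

Let $v\ne0$ be an interior point of the support. There are triples arbitrarily close to $(v,v,v)$ with $\Delta\ne0$. After exchanging two indices if necessary, $\Delta>0$. All $b_{kl}$ are positive, and the ratios

$$b_{13}/b_{12},\qquad b_{21}/b_{23},\qquad b_{32}/b_{31}$$

are close to $1$, with product less than $1$. So there are numbers $r_1,r_2,r_3$ close to $1$ such that $r_2/r_3$, $r_3/r_1$, $r_1/r_2$ exceed these ratios, respectively. Replacing $v_k$ by $r_kv_k$, we obtain three vectors in the support for which the inequalities

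$$0<b_{13}<-g_1<b_{12},\qquad0<b_{21}<-g_2<b_{23},\qquad0<b_{32}<-g_3<b_{31}\tag{4.2}$$

have a solution $(g_1,g_2,g_3)$.

Take $\kappa>\max b_{kl}$. Let $C_0$ bound $v^TBv$ on the support, and put $g_0:=3\kappa+4C_0$. With positive probability, $\Xi_\kappa$ has exactly three points with $g\le g_0$, and they satisfy (4.2).

Suppose that, on this event, $T$ is stable. Summing (4.1) over $T$ gives

$$\sum_{k\in T}(g_k-v_k^TBv_k)\le-v_T^TBv_T\le0.$$

By the choice of $g_0$, the set $T$ contains no points other than these three. By (4.1) and (4.2),

$$1\in T\iff2\notin T,\qquad2\in T\iff3\notin T,\qquad3\in T\iff1\notin T,$$

which is impossible. Proposition 4.1 shows that the limit is less than one. It is positive by Theorem 3.1. □

*Remark 4.1* Part (i) allows nonlinear prices, for which the finite game need not have a potential. The hypothesis of (ii) holds for entry games in which the output vector has a continuous density and the fixed cost is an independent Gaussian variable. There, any asymmetry of the cross-price effects causes a risk of nonexistence that does not vanish as the market grows.

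*Remark 4.2* Suppose that (A1) and (A2) hold around every point of the output ball, and that $\sigma^*$ is the only competitive equilibrium. The net argument of Lemma 4.1 shows that $|\sigma-m(\sigma)|\to0$ uniformly over all equilibria. With probability tending to one they all lie in $\Omega$. Theorems 3.1(ii) and 4.1 then describe the whole market.

## 5 A method for finding all equilibria of concave cost models

We return to the one-commodity model of [9], with price slopes $\beta_i=b_i/n$. Firm $i$ chooses $x_i\in[0,u_i]$ and earns

$$x_i(\alpha_i-b_i\sigma)-h_i(x_i),$$

where $h_i$ is concave and $h_i(0)=0$. The firms are independent and identically distributed, and $u_i,b_i$ are positive and bounded. We assume that, for a constant $\gamma_0>0$,

$$h_i(x)-\frac{x}{u_i}h_i(u_i)\ge\gamma_0\,x(u_i-x)\qquad(0\le x\le u_i).\tag{5.1}$$

Every concave piecewise linear function with at least two pieces satisfies (5.1) for some $\gamma_0$. We require a common constant, and we exclude affine costs.

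For $n>\sup b_i/\gamma_0$, the profit lies strictly below its chord on $(0,u_i)$. Only the outputs $0$ and $u_i$ can then be best replies. Put

$$\theta_i:=\frac{\alpha_i-h_i(u_i)/u_i}{b_i}.$$

After division by $b_iu_i$, these outputs earn $0$ and $\theta_i-s_i-u_i/n$. This is the model (2.1), with type $u_i$ and shock $\theta_i$.

Assume that $\theta$ has, conditionally on $u$, a uniformly bounded density. Then $m(\sigma)=\mathbb E[u\mathbf 1\{\theta>\sigma\}]$ is continuous and nonincreasing, so it has a unique fixed point $\sigma^*$. Assume also that the conditional density is $C^2$ in a fixed neighbourhood of $\sigma^*$, with uniformly bounded derivatives, and that $\Pr(\theta>\sigma^*\mid u)$ is bounded away from $0$ and $1$. Then (A1)–(A3) hold, with

$$J_0=0,\qquad J_1=-\eta,\qquad\eta:=-m'(\sigma^*)\ge0.$$

If all firms face the same price, $\eta$ is the elasticity of competitive supply divided by the absolute elasticity of demand.

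In an equilibrium with aggregate $\sigma$, firm $i$ must be active if $\sigma$ lies to the left of the interval $I_i:=[\theta_i-u_i/n,\ \theta_i]$, and inactive if $\sigma$ lies to its right. If $\sigma\in I_i$, either choice passes the test, and we call the firm *free*.

**Algorithm**

*Step 1:* Sort the $2n$ endpoints of the intervals $I_i$. Regard each endpoint, and each remaining open interval of the line, as a cell.

*Step 2:* Sweep through the cells, updating the set of free firms and the total output of the firms that must be active.

*Step 3:* In each cell, try every subset of the free firms as the additional active set. Report the profile if its aggregate lies in the cell.

**Proposition 5.1** *Under the assumptions of this section, the total number of equilibria converges in law to the variable $N$ of Theorem 3.1, and its expectation tends to $e^\eta/(1+\eta)$. For large $n$, the algorithm lists all equilibria with $O(n\log n)$ expected arithmetic operations and comparisons.*

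*Proof* The algorithm is correct by the description of equilibria above. Let $K_e$ be the number of intervals containing the endpoint $e$. A firm that is free in a bounded open cell is free at the left endpoint of that cell. So the number of trials satisfies

$$R_n\le2+2\sum_e2^{K_e}.$$

Given the firm to which $e$ belongs, each other interval contains $e$ independently, with probability at most $C/n$. Hence $\mathbb E4^{K_e}\le4(1+3C/n)^n=O(1)$, and $\mathbb ER_n^2=O(n^2)$ by Minkowski's inequality.

For large $n$, an equilibrium with $|\sigma-\sigma^*|>\delta$ forces

$$\Big|\frac1n\sum_iu_i\mathbf 1\{\theta_i>\sigma^*\}-\sigma^*\Big|>\delta.$$

Indeed, if $\sigma>\sigma^*+\delta$, every active firm has $\theta_i>\sigma^*$. If $\sigma<\sigma^*-\delta$, every firm with $\theta_i>\sigma^*$ is active. By Hoeffding's inequality this event has exponentially small probability.

There are at most $R_n$ equilibria, so the Cauchy–Schwarz inequality shows that the expected number outside $\Omega$ tends to zero. Theorem 3.1 now gives both limits.

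Finally, Steps 1 and 2 take $O(n\log n)$ operations. The trials take $O(R_n)$ operations in Gray code order, and writing down an equilibrium takes $O(n)$. □

*Remark 5.1* This model always has an equilibrium. After division of each profit by $b_i$, it has the exact potential (see [8])

$$\sum_i\frac{\alpha_ix_i-h_i(x_i)}{b_i}-\frac1n\sum_{i\le j}x_ix_j.$$

So $N\ge1$. Since $e^\eta/(1+\eta)>1$ for $\eta>0$, multiplicity has positive limiting probability whenever $\eta>0$.

## 6 Explicit distributions

For firms of equal size, the law (3.9) can be computed in closed form.

**Proposition 6.1** *In the model of Sect. 5, let all $u_i=1$. Then $N$ has the law of $\binom{X}{Y}$, where*

$$\Pr(X=j,\ Y=l)=\frac{e^{-\eta}}{1+\eta}\,\frac{\eta^j}{j!}\qquad(0\le l\le j).$$

*In particular, the probability that the equilibrium is unique tends to $(2-e^{-\eta})/(1+\eta)$.*

*Proof* The process $\Xi_0$ has points with marks $(v,w)=(1,-1)$ and $(-1,1)$, each at rate $\eta$. A point of the first kind in a stable set $T$ satisfies $g\le1-D_T$, and one of the second kind satisfies $g\le1+D_T$. If $D_T\ge1$, then $T$ contains a point of the first kind with $g\le0$, which is impossible. The case $D_T\le-1$ is symmetric, so $D_T=0$.

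The stable sets are therefore those with equally many points of each kind, all having $g\le1$. If there are $l$ and $l'$ such points of the two kinds, then

$$Z=\sum_r\binom lr\binom{l'}r=\binom{l+l'}l.$$

The pair $(l,l')$ has probability $e^{-2\eta}\eta^{l+l'}/(l!\,l'!)$. Multiplying by $\lambda/Z$, as in (3.9), gives the stated weights with $j=l+l'$. These weights sum to one. Uniqueness corresponds to $l=0$ or $l'=0$. □

**Table 1** Limiting values for equal capacities

| $\eta$ | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|
| Expected number of equilibria | 1.099 | 1.359 | 2.463 | 24.736 |
| Probability of uniqueness | 0.929 | 0.816 | 0.622 | 0.332 |

The second example has strategic complements. Each firm produces $0$ or $1$, and earns $0$ or $s_i-\theta_i$, respectively. This is the fixed-time equilibrium condition studied in [13]. The map $m$ is now the distribution function of $\theta_i$.

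**Proposition 6.2** *Suppose that $m$ is $C^3$ near a fixed point $\sigma^*\in(0,1)$, with $\mu:=m'(\sigma^*)>0$ and $\mu\ne1$. Let $\mu_*\in(0,1)$ solve $\mu_*e^{-\mu_*}=\mu e^{-\mu}$. Then*

$$\Pr(N\ge1)=\frac{\mu_*(1-\mu_*)}{\mu\,|1-\mu|}.$$

*Conditionally on $N\ge1$, the variable $N$ is geometric on $\{1,2,\dots\}$ with parameter $\varrho:=(1-\mu_*)e^{\mu_*}$.*

*Proof* Here $\lambda=e^{-\mu}/|1-\mu|$, and the marks are $(1,1)$ and $(-1,-1)$, each at rate $\mu$. The only stable set with $D_T=0$ is the empty set. A stable set with $D_T=j\ge1$ exists, and is then unique, exactly when there are $j$ points of the first kind in $(0,j-1]$ and none in $(j-1,j)$.

Almost surely, this means that the random walk $j\mapsto\#\{\text{points of the first kind in }(0,j]\}-j$ steps from $1$ to $0$ at time $j$. By the strong Markov property, the number $Z_+$ of such times is geometric on $\{0,1,\dots\}$. Moreover,

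$$1+\mathbb EZ_+=\sum_{j\ge0}\frac{(j-1)^j}{j!}(\mu e^{-\mu})^j=\frac{e^{-\mu_*}}{1-\mu_*}=\frac1\varrho.$$

Here we used the identity $\sum_{j\ge0}(j+r)^j(xe^{-x})^j/j!=e^{rx}/(1-x)$, valid for real $r$ and $0\le x<1$ [5, Sect. 5.4].

Negative values of $D_T$ give an independent copy $Z_-$ of $Z_+$. Hence $Z=1+Z_++Z_-$, and $\Pr(Z=k)=k\varrho^2(1-\varrho)^{k-1}$. By (3.9),

$$\Pr(N=k)=\lambda\varrho^2(1-\varrho)^{k-1}\qquad(k\ge1).$$

The sum over $k$ is $\lambda\varrho$, which has the stated value because $e^{\mu_*-\mu}=\mu_*/\mu$. □

For $\mu<1$ we have $\mu_*=\mu$, so the limiting existence probability is one. At an unstable competitive equilibrium with $\mu=2$, it is about $0.121$.

## References

1. Berry, S.T.: Estimation of a model of entry in the airline industry. Econometrica **60**, 889–917 (1992)
2. Bigi, G., Passacantando, M.: Differentiated oligopolistic markets with concave cost functions via Ky Fan inequalities. Decis. Econ. Finance **40**, 63–79 (2017)
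3. Ciliberto, F., Tamer, E.: Market structure and multiple equilibria in airline markets. Econometrica **77**, 1791–1828 (2009)
4. Dresher, M.: Probability of a pure equilibrium point in n-person games. J. Comb. Theory **8**, 134–145 (1970)
5. Graham, R.L., Knuth, D.E., Patashnik, O.: Concrete Mathematics, 2nd edn. Addison-Wesley, Reading (1994)
6. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)
7. Menzel, K.: Inference for games with many players. Rev. Econ. Stud. **83**, 306–337 (2016)
8. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. **14**, 124–143 (1996)
9. Muu, L.D., Nguyen, V.H., Quy, N.V.: On Nash–Cournot oligopolistic market equilibrium models with concave cost functions. J. Glob. Optim. **41**, 351–364 (2008)
10. Muu, L.D., Quy, N.V.: Algorithms for finding global and local equilibrium points of Nash–Cournot equilibrium models involving concave cost. arXiv:1805.02171 (2018)
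11. Novshek, W.: On the existence of Cournot equilibrium. Rev. Econ. Stud. **52**, 85–98 (1985)
12. Novshek, W., Sonnenschein, H.: Cournot and Walras equilibrium. J. Econ. Theory **19**, 223–266 (1978)
13. Nutz, M., San Martin, J., Tan, X.: Convergence to the mean field game limit: a case study. Ann. Appl. Probab. **30**, 259–286 (2020)
14. Powers, I.Y.: Limiting distributions of the number of pure strategy Nash equilibria in N-person games. Int. J. Game Theory **19**, 277–286 (1990)
15. Ramer, R.: On nonlinear transformations of Gaussian measures. J. Funct. Anal. **15**, 166–187 (1974)
16. Rashid, S.: Equilibrium points of non-atomic games: asymptotic results. Econ. Lett. **12**, 7–10 (1983)
17. Roberts, J., Sonnenschein, H.: On the foundations of the theory of monopolistic competition. Econometrica **45**, 101–113 (1977)
18. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
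19. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
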